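# Sketched Penalty Methods for Function-constrained Optimization: The Oracle Cost of Inactive Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex programs on $\mathbb R^n$ when an oracle call returns the exact values of all $m$ constraints but the gradient of only one. We assume that the exact penalty formed from some unknown $s$ constraints grows quadratically, with condition number $\kappa$. This holds if the objective is strongly convex and a KKT point has at most $s$ active constraints. In high dimension, and for $\kappa$ above an absolute constant, we show that the randomized oracle complexity is
$$\bar m+\sqrt{\bar m\kappa},\qquad \bar m=\min\{m,s\kappa\},$$
up to logarithmic factors. Thus linear convergence is possible with only logarithmic dependence on $m$, but inactive constraints can rule out acceleration even when $s=1$. For strongly convex objectives, all but $\tilde O(s)$ digits of accuracy can be obtained at the accelerated rate of an $s$-constraint problem, up to logarithmic factors and without nondegeneracy assumptions. The methods that exploit $s$ solve $\binom ms$ small convex programs per step.

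## 1 Introduction

Consider the convex program
$$f^*=\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad \mathcal G(x):=\max_{i\in[m]}g_i(x)\le0, \tag{1.1}$$
with solution set $X^*$. For a penalty parameter $\gamma>0$ and $B\subseteq[m]$, let
$$\phi_B(x):=f(x)+\gamma\Big[\max_{i\in B}g_i(x)\Big]_+ .$$
Starting within distance $R$ of $X^*$, we seek a point within distance $\varepsilon$.

We count calls as Lin and Zhang [1] do: one call evaluates the constraints and differentiates one of them. Their method sees $\mathcal G(x)$ and the gradient of a maximizing constraint. Computing $\mathcal G(x)$ ordinarily produces all $m$ values, so we let a method read these values and choose which constraint to differentiate.

We assume that all functions are smooth, and that $\phi_S$ grows quadratically away from $X^*$ for some *unknown* set $S$ of $s$ constraints. The ratio of the smoothness constant to the growth modulus is $\kappa$. For a strongly convex objective, $S$ can be the support of any KKT multiplier.

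For smooth problems, Restarted Penalty APEX [1] has a worst-case bound of order $m\sqrt\kappa\log(1/\varepsilon)$. Its authors suggest that redundant constraints mostly make this bound pessimistic, and they test the idea by controlling the active set. With 10,000 constraints, their method uses 876 calls when 20 are active and 9,080 calls when 100 are active. Existing theory leaves two gaps here.

**No global rate in terms of the active constraints.** The linear rates in [1, 4, 5, 6] pay polynomially for $m$, either in the number of calls or in the number of gradients per call. Identification results such as [9] discard inactive constraints only after a delay that depends on a nondegeneracy margin.

**No lower bound for small active sets.** The lower bounds in [7, 16, 17] either leave the active set unrestricted or charge for each component value. They do not say whether a problem with one active constraint can be hard when every value is visible.

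> *If only $s$ of the $m$ constraints determine the solution, how many oracle calls do the others cost?*

The answer is governed by
$$Q:=\bar m+\sqrt{\bar m\kappa}\ \asymp\ \begin{cases}\sqrt{m\kappa},& m\le\kappa,\\ m,&\kappa\le m\le s\kappa,\\ s\kappa,& m\ge s\kappa,\end{cases}\qquad \bar m:=\min\{m,s\kappa\}. \tag{1.2}$$

1. **A global rate that saturates in $m$.** A randomized method needs $\tilde O(Q\log(R/\varepsilon))$ calls (Corollary 4.3). It requires no linear independence, strict complementarity or slackness margin. For $m>s\kappa$, it uses function values to rank all sets of $s$ constraints before differentiating any of them. Its arithmetic cost is then of order $m^{O(s)}$.

2. **A matching lower bound.** For $\kappa$ above an absolute constant and $n$ large, every randomized method needs $\Omega(Q)$ calls to halve the distance to the solution (Theorem 6.1). Up to $m=s\kappa$, inactive constraints are therefore as expensive as active ones. With one active constraint and $m\ge\kappa$, the optimal dependence on the condition number is $\kappa$ rather than $\sqrt\kappa$.

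3. **Few digits are expensive.** If $f$ is strongly convex, then $\tilde O(sQ+(s+\sqrt{s\kappa})\log(R/\varepsilon))$ calls suffice (Theorem 5.2). The second term is the bound we would obtain if $S$ were known. The method uses a distance certificate computed from function values alone.

4. **Limits of the saturation.** In high dimension, $\Omega(m)$ calls are needed with $s=1$ and bounded $\kappa$ if the method is deterministic, or if it sees only $\mathcal G$. If each constraint has $k\ge2$ unknown smooth pieces, $\Omega(mk)$ calls are needed (Theorem 6.2). The factor $mk$ in the piecewise-smooth bound of [1] thus persists with a single active constraint.

**Table 1.** Calls for smooth problems, with a full Jacobian counted as $m$ calls. The first two rows use the condition numbers of the cited papers. Factors hidden by $\tilde O$ are omitted.

| Method | Growth assumption | Randomized | Calls |
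|---|---|---|---|
| ACGD [4] | strong convexity | no | $m\sqrt\kappa\log(R/\varepsilon)$ |
| Restarted Penalty APEX [1] | growth of $\phi_{[m]}$ | no | $m\sqrt\kappa\log(R/\varepsilon)$ |
| Corollary 4.3 | growth of $\phi_S$ | yes | $Q\log(R/\varepsilon)$ |
| Theorem 5.2 | growth of $\phi_S$, strong convexity | yes | $sQ+(s+\sqrt{s\kappa})\log(R/\varepsilon)$ |
| Theorem 6.1 (lower bound) | growth of $\phi_S$, strong convexity | yes | $Q$ |

### 1.1 Related work

**First-order methods with functional constraints.** The method of [1] builds on bundle-level methods for unknown piecewise smoothness [2, 3]. Zhang and Lan [4] obtain the accelerated rate with full Jacobians, and Xu [5] obtains it up to a factor $m$ and logarithms by cutting planes in the dual. Fomin and Gasnikov [6] reach $O((m+\sqrt{m\kappa})\log(1/\varepsilon))$ when a call differentiates the whole Lagrangian. Theorem 3.2 gives the same expression with single constraint gradients, and is included to complete (1.2). Our lower bounds do not apply to an oracle that aggregates arbitrarily many gradients in one call.

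**Small active sets.** Clarkson's algorithms [8] use the fact that every subproblem has a small basis. We assume this only for the full problem. The random selection in Section 5 is in the spirit of that work. Identification times and working-set guarantees are studied in [9, 10].

**Techniques.** Our inner loop uses the variance-reduced estimator of [11]. It couples the iterates to a fixed anchor, as in [2, 12]. The sketch is a restricted isometry in the sense of [13]. Sketches have been used to select Kaczmarz rows [14] and to solve constrained least squares [15]. The lower bounds use the chain of Nemirovski and Yudin [18], its smoothing [19], and random rotations [16]. The additional step is to hide the solution beneath one of many groups of inactive constraints.

### 1.2 Outline

Section 2 fixes the oracle and the assumptions. Section 3 analyzes the common inner loop, and Section 4 combines it with a sketch. Section 5 develops the certificate and the restarted working-set method. Section 6 contains the lower bounds. In Sections 3–6, proofs follow the statements in a final subsection.

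### 1.3 Notation

Norms are Euclidean, $[m]=\{1,\dots,m\}$, and $[t]_+=\max\{t,0\}$. We write $\ell_h(u;x)=h(x)+\langle\nabla h(x),u-x\rangle$. The probability simplex on $\{0,\dots,m\}$ is $\Sigma$, and $\Sigma_B$ is its face supported on $B\cup\{0\}$. A *block* is a subset of $[m]$ of size $s$, and $\mathcal W_s$ is the union of the faces $\Sigma_B$ over all blocks.

Throughout, $0<\varepsilon\le R/2$, and $\delta\in(0,1/2]$ is a failure probability. The notation $\tilde O$ hides powers of $\log\big(2m\kappa\delta^{-1}\log(R/\varepsilon)\big)$. It does not hide powers of $\log(R/\varepsilon)$.

## 2 Preliminaries

**Definition 1 (Oracle).** A call submits $x\in\mathbb R^n$ and receives $f(x)$, $\nabla f(x)$ and $g_1(x),\dots,g_m(x)$. It then names one index $i$ and receives $\nabla g_i(x)$. Answers are exact. Every call is counted, including those used only for values. Other computation is free.

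**Assumption 1.** The functions $f$ and $g_i$ are convex on $\mathbb R^n$, with $L_f$- and $L_g$-Lipschitz gradients, respectively. The set $X^*$ is nonempty.

**Assumption 2.** There are $1\le s\le m$, a block $S$, and $\gamma,\mu>0$ such that
$$\phi_S(x)-f^*\ge\frac\mu2\operatorname{dist}^2(x,X^*)\qquad\text{for all }x. \tag{2.1}$$

Fix $L\ge\max\{L_f+\gamma L_g,\mu\}$ and put $\kappa=L/\mu$. The algorithms receive $s,\gamma,L,\mu$, a point $x^0$, and $R\ge\operatorname{dist}(x^0,X^*)$. They do not receive $S$.

We make two remarks. First, suppose that $f$ is $\mu$-strongly convex and that $\lambda^*$ is a KKT multiplier supported in $S$. For $\gamma\ge\|\lambda^*\|_1$ we have $\phi_S\ge f+\sum_i\lambda_i^*g_i$, which gives (2.1). With $S=[m]$ and $\gamma=2\|\lambda^*\|_1$, condition (2.1) is the growth assumption of [1].

Second, suppose that $f$ and the $g_i$ are $M$-Lipschitz within distance $\varepsilon$ of $X^*$. Every point in that neighborhood then satisfies $\max\{f-f^*,\mathcal G\}\le M\varepsilon$. Our upper bounds therefore transfer to the criterion of [1], with $M$ appearing only inside logarithms.

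Define
$$h_0=f,\qquad h_i=f+\gamma g_i,\qquad h_w=\sum_{i=0}^m w_ih_i\quad(w\in\Sigma).$$
Each $h_w$ is convex and $L$-smooth, and $\phi_B=\max_{w\in\Sigma_B}h_w$. Feasibility gives
$$h_w(x^*)\le f^*\qquad(w\in\Sigma,\ x^*\in X^*). \tag{2.2}$$
The full penalty $\phi:=\phi_{[m]}\ge\phi_S$ also satisfies (2.1), and its minimizer set is $X^*$. For every convex $L$-smooth $h$ on $\mathbb R^n$ we have [20, Theorem 2.1.5]
$$\|\nabla h(x)-\nabla h(y)\|^2\le2L\,[h(y)-\ell_h(y;x)]. \tag{2.3}$$

## 3 An anchored method for exact-penalty reformulations

A most violated constraint can have a very large gradient, and then it yields only a short step. We instead select a combination of constraints with a large value and a small gradient. The gradient is measured at a fixed anchor, so that one measurement serves many steps.

**Definition 2 (Anchored model).** A model at $y$ is a nonempty compact set $\mathcal W\subseteq\Sigma$, together with a known continuous function $q$ satisfying $q(w)\ge\|\nabla h_w(y)\|^2$ on $\mathcal W$. For $\alpha\in(0,1/2]$ and $\Lambda\ge4L$, its value at $x$ is
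$$\Phi(x)=\max_{w\in\mathcal W}\Big\{h_w(x)-(1-\alpha)h_w(y)-\frac{q(w)}\Lambda\Big\}. \tag{3.1}$$

**Algorithm 1.** $\mathrm{Epoch}(y,z,\alpha,T\mid\mathcal W,q,\Lambda)$

1. Set $x_0=(1-\alpha)y+\alpha z$.
2. For $t=0,\dots,T-1$:
   - Query $x_t$ and find a maximizer $w_t$ in (3.1).
   - Draw $i_t$ from the distribution $w_t$, and obtain $\nabla h_{i_t}(x_t)$ in the same call.
   - Fetch those $\nabla h_i(y)$, $i\in\operatorname{supp}w_t$, that are not yet stored.
   - Set $v_t=\nabla h_{w_t}(y)+\nabla h_{i_t}(x_t)-\nabla h_{i_t}(y)$ and $x_{t+1}=x_t-v_t/\Lambda$.
3. Let $(\bar x,\bar w)$ be a pair $(x_t,w_t)$, $t<T$, with least $\Phi(x_t)$. Return it together with $z^+=(x_T-(1-\alpha)y)/\alpha$.

**Proposition 3.1.** For every $x^*\in X^*$, Algorithm 1 satisfies
$$\mathbb E\,\Phi(\bar x)-\alpha f^*\le\frac{\Lambda\alpha^2}{2T}\Big(\|z-x^*\|^2-\mathbb E\|z^+-x^*\|^2\Big).$$

The set $\mathcal W$ need not be convex, which will allow us to take $\mathcal W=\mathcal W_s$. We first treat the case where $m$ is small enough to read the whole Jacobian at each anchor.

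**Algorithm 2.** Full-Jacobian method

1. Set $\alpha=\min\{1/2,\sqrt{m/\kappa}\}$ and $K=\lceil12/\alpha\rceil$. Let $y$ minimize $\max_i\ell_{h_i}(u;x^0)+\frac L2\|u-x^0\|^2$ over $u$.
2. Repeat $\lceil\log_2(\kappa R^2/(\delta\varepsilon^2))\rceil$ times:
   - Set $y_0=z_0=y$.
   - For $k=0,\dots,K-1$, read all gradients at $y_k$, put $q(w)=\|\nabla h_w(y_k)\|^2$, and compute
   $$(\bar x,\bar w,z_{k+1})=\mathrm{Epoch}(y_k,z_k,\alpha,m\mid\Sigma,q,4L),\qquad y_{k+1}=\frac12\Big(\bar x+y_k-\frac{\nabla h_{\bar w}(y_k)}{2L}\Big).$$
   - Replace $y$ by $K^{-1}\sum_{k<K}y_k$.
3. Return $y$.

**Theorem 3.2.** Let $h_0,\dots,h_m$ be convex and $L$-smooth. Suppose that $\phi=\max_ih_i$ has minimum $f^*$, minimizer set $X^*$, and quadratic growth with modulus $\mu$. With probability at least $1-\delta$, Algorithm 2 returns a point within $\varepsilon$ of $X^*$. Its number of calls is
$$O\Big((m+\sqrt{m\kappa})\log\frac{\kappa R}{\delta\varepsilon}\Big).$$

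### 3.1 Detailed proofs

*Proof of Proposition 3.1.* Put $\tilde x=(1-\alpha)y+\alpha x^*$. Condition on $x_t$, and write $w=w_t$ and $D=h_w(y)-\ell_{h_w}(y;x_t)\ge0$. Then $\mathbb Ev_t=\nabla h_w(x_t)$. Applying (2.3) to each $h_i$ and averaging with the weights $w_i$ gives
$$\mathbb E\|v_t\|^2\le2q(w)+4LD.$$
By convexity and (2.2), $\ell_{h_w}(x^*;x_t)\le f^*$. Hence
$$\begin{aligned}\langle\nabla h_w(x_t),x_t-\tilde x\rangle&=h_w(x_t)-\ell_{h_w}(\tilde x;x_t)\\&\ge h_w(x_t)-(1-\alpha)(h_w(y)-D)-\alpha f^*\\&\ge\Phi(x_t)-\alpha f^*+\frac{q(w)}\Lambda+\frac D2 .\end{aligned}$$
Expand $\|x_{t+1}-\tilde x\|^2$ and insert these two bounds. The terms in $q(w)$ cancel, and the coefficient of $D$ is $4L/\Lambda^2-1/\Lambda\le0$. Therefore
$$\mathbb E\|x_{t+1}-\tilde x\|^2\le\|x_t-\tilde x\|^2-\frac2\Lambda\big(\Phi(x_t)-\alpha f^*\big).$$
Sum over $t$, and use $x_0-\tilde x=\alpha(z-x^*)$ and $x_T-\tilde x=\alpha(z^+-x^*)$. ∎

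*Proof of Theorem 3.2.* The preceding proof uses only convexity, smoothness and (2.2), so it applies here. Fix an epoch, and put
$$b_i=h_i(\bar x)-(1-\alpha)h_i(y_k),\qquad d=-\frac{\nabla h_{\bar w}(y_k)}{2L}.$$
The weight $\bar w$ maximizes a concave quadratic over $\Sigma$. Its optimality condition gives, for every $i$,
$$b_i+\langle\nabla h_i(y_k),d\rangle\le\langle\bar w,b\rangle+\langle\nabla h_{\bar w}(y_k),d\rangle=\Phi(\bar x)-L\|d\|^2 .$$
By convexity and smoothness,
$$h_i(y_{k+1})\le\tfrac12h_i(\bar x)+\tfrac12h_i(y_k+d)\le\big(1-\tfrac\alpha2\big)h_i(y_k)+\tfrac12\Phi(\bar x).$$
Condition on $y_0$, let $x^*$ be its projection onto $X^*$, and set $\Delta_k=\mathbb E\phi(y_k)-f^*$. Proposition 3.1 yields
$$\Delta_{k+1}\le\big(1-\tfrac\alpha2\big)\Delta_k+\frac{L\alpha^2}m\big(\mathbb E\|z_k-x^*\|^2-\mathbb E\|z_{k+1}-x^*\|^2\big).$$
Summing and using quadratic growth gives
$$\frac\alpha2\sum_{k<K}\Delta_k\le\Big(1+\frac{2\kappa\alpha^2}m\Big)\Delta_0\le3\Delta_0 .$$
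Each repetition therefore halves the expected gap. The point from Step 1 satisfies
$$\phi(y)\le\min_u\Big\{\phi(u)+\frac L2\|u-x^0\|^2\Big\}\le f^*+\frac L2R^2.$$
Quadratic growth and Markov's inequality give the accuracy claim. Each repetition costs $O(Km)=O(m+\sqrt{m\kappa})$ calls. ∎

## 4 The sketched penalty method

A finite difference of the value vector measures all $m$ constraint gradients in one direction. A few random directions suffice to estimate $\|\nabla h_w(y)\|$ for every sparse $w$ simultaneously.

**Function** $\mathrm{Sketch}(y,\xi,\delta)$

1. Set $p=\big\lceil128\big(s+1+2\ln(2\binom ms/\delta)\big)\big\rceil$. Draw $\Pi\in\mathbb R^{p\times n}$ with independent $N(0,1/p)$ entries and rows $\Pi_a$.
2. Set $t=2\xi/(L\|\Pi\|_F^2)$. Form the matrix $Y$ with entries $Y_{ai}=(h_i(y+t\Pi_a)-h_i(y))/t$.
3. Return $q(w)=\big(\frac87(\|Yw\|+\xi)\big)^2$.

**Lemma 4.1.** Sketch uses $O(s\log(em/s)+\log(1/\delta))$ calls. With probability at least $1-\delta$,
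$$\|\nabla h_w(y)\|^2\le q(w)\le4\|\nabla h_w(y)\|^2+11\xi^2\qquad\text{for all }w\in\mathcal W_s. \tag{4.1}$$

**Algorithm 3.** Sketched penalty method

1. Set $y_0=x^0$, $J=\lceil8\ln(72\kappa R^2/(\delta\varepsilon^2))\rceil$ and $\xi=\frac\varepsilon2\sqrt{\delta L\mu}$.
2. For $j=0,\dots,J-1$:
   - Compute $q=\mathrm{Sketch}(y_j,\xi,\delta/(2J))$.
   - Obtain $\bar x$ from $\mathrm{Epoch}(y_j,y_j,\frac12,\lceil672\kappa\rceil\mid\mathcal W_s,q,448L)$.
   - Set $y_{j+1}=(\bar x+y_j)/2$.
3. Return $y_J$.

**Theorem 4.2.** Under Assumptions 1 and 2, Algorithm 3 returns a point within $\varepsilon$ of $X^*$ with probability at least $1-\delta$. Its number of calls is
$$O\Big(\Big(s\kappa+s\log\frac{em}s+\log\frac J\delta\Big)\log\frac{\kappa R}{\delta\varepsilon}\Big).$$

Using Algorithm 2 when $m\le s\kappa$, and Algorithm 3 otherwise, gives the following bound.

**Corollary 4.3.** Under Assumptions 1 and 2, $\tilde O(Q\log(R/\varepsilon))$ calls suffice to find a point within $\varepsilon$ of $X^*$ with probability at least $1-\delta$.

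Three remarks follow. First, Algorithm 3 may never select $S$. The analysis needs only that the selected block scores at least as well as $S$ in (3.1).

Second, evaluating (3.1) over $\mathcal W_s$ requires $\binom ms$ convex programs in $s+1$ variables. This number is polynomial for fixed $s$. We claim no polynomial running time when $s$ grows.

Third, unknown parameters can be handled at a polylogarithmic cost for the criterion $\max\{f-f^*,\mathcal G\}\le\epsilon$, under the local Lipschitz condition of Section 2. Run one copy for each admissible dyadic guess $(2^{a_1},\dots,2^{a_6})$ of $(s,\gamma,L,\mu,R,\varepsilon)$, with $s$ capped at $m$. Give that copy a share of the calls proportional to $\prod_i(1+a_i^2)^{-1}$. Among outputs with $\mathcal G\le\epsilon$, retain one with least objective value. Some copy has valid guesses within constant factors of the true parameters, and the retained point meets the criterion once that copy succeeds.

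### 4.1 Detailed proofs

*Proof of Lemma 4.1.* For $D\le p$, all singular values of a standard Gaussian $p\times D$ matrix lie within $\sqrt D+\tau$ of $\sqrt p$ with probability at least $1-2e^{-\tau^2/2}$ [21, Theorem II.13]. Apply this to the span of $\{\nabla h_i(y):i\in B\cup\{0\}\}$ for each block $B$. By a union bound, with probability at least $1-\delta$,
$$\tfrac78\|\nabla h_w(y)\|\le\|\Pi\nabla h_w(y)\|\le\tfrac98\|\nabla h_w(y)\|\qquad(w\in\mathcal W_s).$$
Smoothness gives $\|Yw-\Pi\nabla h_w(y)\|\le\frac{Lt}2\|\Pi\|_F^2=\xi$. Thus
$$\|\nabla h_w(y)\|\le\sqrt{q(w)}\le\tfrac97\|\nabla h_w(y)\|+\tfrac{16}7\xi,$$
which implies (4.1). The function makes $p+1$ calls. ∎

*Proof of Theorem 4.2.* We measure progress by the Moreau envelope of the unknown penalty $\phi_S$:
$$E(x)=\min_u\{\phi_S(u)-f^*+6L\|u-x\|^2\}.$$
Since $\Sigma_S$ is compact and convex, the minimax theorem gives
$$E(x)=\max_{w\in\Sigma_S}E_w(x),\qquad E_w(x):=\min_u\{h_w(u)-f^*+6L\|u-x\|^2\}.$$
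We also have
$$\frac\mu3\operatorname{dist}^2(x,X^*)\le E(x)\le6L\operatorname{dist}^2(x,X^*). \tag{4.2}$$
The upper bound follows by taking $u\in X^*$. The lower bound follows from (2.1), $\mu\le L$, and the identity $\min_t\{\frac\mu2t^2+6L(d-t)^2\}=\frac{6\mu L}{\mu+12L}d^2$.

Consider a stage with anchor $y$ and output $y^+$ in which (4.1) holds. Let $\Lambda=448L$. Fix $w\in\Sigma_S$ and put $a=\|\nabla h_w(y)\|^2$. Convexity gives $E_w(y)\ge h_w(y)-f^*-a/(24L)$, so
$$h_w(y)-f^*\le E(y)+\frac a{24L}.$$
Because $w\in\mathcal W_s$, (3.1) and (4.1) give
$$h_w(\bar x)\le\Phi(\bar x)+\frac12h_w(y)+\frac{4a+11\xi^2}\Lambda.$$
Writing $y^++d=\frac12\bar x+\frac12(y+2d)$ and using smoothness, we obtain
$$E_w(y^+)\le\frac12h_w(\bar x)+\frac12h_w(y)-f^*+\min_d\{\langle\nabla h_w(y),d\rangle+7L\|d\|^2\}.$$
The last minimum equals $-a/(28L)$. When we combine the three inequalities, the coefficient of $a/L$ is $\frac1{32}+\frac1{224}-\frac1{28}=0$. Maximizing over $w\in\Sigma_S$ leaves
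$$E(y^+)\le\frac34E(y)+\frac12\Big(\Phi(\bar x)-\frac{f^*}2\Big)+\frac{11\xi^2}{2\Lambda}.$$
By Proposition 3.1 and (4.2), the expectation of the middle term is at most
$$\frac\Lambda{16T}\operatorname{dist}^2(y,X^*)\le\frac18E(y),\qquad T=\lceil672\kappa\rceil.$$

Let $\mathcal E$ be the event that all $J$ sketches satisfy (4.1). Then $\mathbb P(\mathcal E)\ge1-\delta/2$. Iterating the contraction on the event that no sketch has yet failed gives
$$\mathbb E[E(y_J)\mathbf 1_{\mathcal E}]\le\Big(\frac78\Big)^J6LR^2+\frac{44\xi^2}\Lambda\le\frac{\delta\mu\varepsilon^2}6 .$$
Markov's inequality and (4.2) prove the accuracy claim. A stage uses one sketch and at most $(s+1)T$ further calls. ∎

## 5 A restarted working-set method

In this section $f$ is $\mu$-strongly convex, so $X^*=\{x^*\}$. Each $\phi_B$ has a unique minimizer $x_B$, and we put $d_B=\|x_B-x^*\|$. By (2.1), $d_S=0$.

Many blocks can have very small positive $d_B$, so we do not try to identify $S$. At each scale we solve the problem for one random plausible block and test the answer. The sketch supplies both the test and the list of plausible blocks.

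**Definition 3 (Sketched certificate).** Given $q=\mathrm{Sketch}(y,\xi,\delta)$, define
$$\sigma_B=\max_{w\in\Sigma_B}\Big\{h_w(y)-\frac{q(w)}{2\mu}\Big\},\qquad\underline\sigma=\max_{|B|=s}\sigma_B,\qquad\overline\sigma=\max_{w\in\mathcal W_s}\Big\{h_w(y)-\frac{q(w)}{16L}\Big\},$$
$$\mathrm{Cert}(y)=2\sqrt{\frac{[\overline\sigma-\underline\sigma+\xi^2/L]_+}\mu},\qquad\mathcal B(y,\rho)=\Big\{B:|B|=s,\ \sigma_B\ge\underline\sigma-\frac{3L^2\rho^2}\mu\Big\}.$$

**Proposition 5.1.** Suppose that (4.1) holds at $y$.

1. We have $\|y-x^*\|\le\mathrm{Cert}(y)\le5\kappa\|y-x^*\|+6\xi/\mu$.
2. If $\|y-x^*\|\le\rho$ and $\xi\le\mu\rho/3$, then $S\in\mathcal B(y,\rho)$, and every $B\in\mathcal B(y,\rho)$ has $d_B\le4\kappa\rho$.

**Algorithm 4.** Restarted working-set method

Set $\rho_j=R(20\kappa)^{-j}$, and let $J$ be the first index with $\rho_J\le\varepsilon$. Set $y_0=x^0$, and let $\mathcal A_{-1}$ be the set of all blocks. Every subroutine is run with failure probability $\delta/(8J)$. For $j=0,\dots,J-1$, with $\xi=\mu\rho_{j+1}/12$:

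1. Sketch at $y_j$ and set $\mathcal A_j=\mathcal A_{j-1}\cap\mathcal B(y_j,\rho_j)$. Stop if this set is empty.
2. Draw $B_j$ uniformly from $\mathcal A_j$.
3. Apply Algorithm 2 to $\phi_{B_j}$ from $y_j$, with radius $5\kappa\rho_j$ and accuracy $\rho_{j+2}$. Call the result $y'$.
4. Sketch at $y'$. If $\mathrm{Cert}(y')\le\rho_{j+1}$, set $y_{j+1}=y'$.
5. Otherwise, compute $y_{j+1}$ by Corollary 4.3, starting from $y_j$ with radius $\rho_j$ and accuracy $\rho_{j+1}$.

Return $y_J$.

**Theorem 5.2.** Let Assumptions 1 and 2 hold, and let $f$ be $\mu$-strongly convex. With probability at least $1-\delta$, Algorithm 4 returns a point within $\varepsilon$ of $x^*$, executes Step 5 at most $O(s\log(em/s)+\log(1/\delta))$ times, and uses
$$\tilde O\Big(sQ+(s+\sqrt{s\kappa})\log\frac R\varepsilon\Big)$$
calls.

The bound on the number of executions of Step 5 depends on neither the accuracy nor the slacks. For bounded $s$ and $m\ge\kappa$, the total is $\tilde O(\kappa+\sqrt\kappa\log(R/\varepsilon))$, and Theorem 6.1 shows that the additive term $\kappa$ is unavoidable. For growing $s$, we do not know whether the additive term $sQ$ is optimal.

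### 5.1 Detailed proofs

*Proof of Proposition 5.1.* Write $d=\|y-x^*\|$. Every $h_w$ is $\mu$-strongly convex, so $h_w(y)-q(w)/(2\mu)\le\min h_w$ on $\mathcal W_s$. Since $\phi_B(x^*)=f^*$, strong convexity of $\phi_B$ gives
$$\sigma_B\le\min\phi_B\le f^*-\frac\mu2d_B^2. \tag{5.1}$$
The point $x^*$ minimizes $\phi_S$. Hence some $w^*\in\Sigma_S$ satisfies $\nabla h_{w^*}(x^*)=0$ and $h_{w^*}(x^*)=f^*$. Using this weight and $\|\nabla h_{w^*}(y)\|\le Ld$, we get
$$f^*\ge\underline\sigma\ge\sigma_S\ge f^*-\frac{4L^2d^2+11\xi^2}{2\mu}. \tag{5.2}$$
By (2.3), $\|\nabla h_{w^*}(y)\|^2\le2L(h_{w^*}(y)-f^*)$. Consequently
$$\overline\sigma\ge f^*+\frac12\big(h_{w^*}(y)-f^*\big)-\frac{\xi^2}L\ge f^*+\frac\mu4d^2-\frac{\xi^2}L.$$
For every $w\in\mathcal W_s$, convexity and (2.2) give $h_w(y)\le f^*+d\sqrt{q(w)}$. Thus $\overline\sigma\le f^*+4Ld^2$. Together these bounds yield
$$\frac\mu4d^2\le\overline\sigma-\underline\sigma+\frac{\xi^2}L\le\frac{6L^2d^2+7\xi^2}\mu,$$
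which proves part 1.

Under the hypotheses of part 2, (5.2) gives $\sigma_S\ge f^*-3L^2\rho^2/\mu$. Hence $S\in\mathcal B(y,\rho)$, and every member $B$ has $\sigma_B\ge f^*-6L^2\rho^2/\mu$. Now (5.1) gives $d_B\le\sqrt{12}\,\kappa\rho$. ∎

*Proof of Theorem 5.2.* Until some subroutine fails, induction and Proposition 5.1 give
$$\|y_j-x^*\|\le\rho_j,\qquad S\in\mathcal A_j,\qquad d_B\le4\kappa\rho_j\quad(B\in\mathcal A_j). \tag{5.3}$$
In particular, the radii supplied in Steps 3 and 5 are valid. There are at most $4J$ subroutine calls, so the probability of any failure is at most $\delta/2$.

Call a block *bad at stage $j$* if $d_B>\rho_{j+2}$. If $B_j$ is not bad and no subroutine fails, then $\|y'-x^*\|\le2\rho_{j+2}$, and
$$\mathrm{Cert}(y')\le10\kappa\rho_{j+2}+\rho_{j+1}/2=\rho_{j+1}.$$
In the absence of failures, Step 5 is therefore executed only after a bad draw.

Let $\beta_j$ be the fraction of $\mathcal A_j$ that is bad at stage $j$. Let $\tau$ be the number of draws made before the first failure, with $\tau=J$ if there is none. If $j+3<\tau$, then (5.3) and $4\kappa\rho_{j+3}<\rho_{j+2}$ show that none of these bad blocks belongs to $\mathcal A_{j+3}$. Hence
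$$\beta_j\le1-\frac{|\mathcal A_{j+3}|}{|\mathcal A_j|}\le\ln\frac{|\mathcal A_j|}{|\mathcal A_{j+3}|}.$$
Telescoping gives $\sum_{j<\tau}\beta_j\le3\ln\binom ms+3$ on every sample path.

Let $Z$ count the bad draws among the first $\tau$. The event $\{j<\tau\}$ and the number $\beta_j$ are determined before draw $j$. The indicator $I_j$ of a bad draw satisfies $\mathbb E[2^{I_j}\mid\text{past}]=1+\beta_j\le e^{\beta_j}$. It follows that
$$\mathbb E\big[2^Ze^{-\sum_{j<\tau}\beta_j}\big]\le1,\qquad\text{and so}\qquad\mathbb E\,2^Z\le e^3\binom ms^3.$$
By Markov's inequality, $Z=O(\ln\binom ms+\ln(1/\delta))$ with probability at least $1-\delta/2$.

The ratios of radius to accuracy in Steps 3 and 5 are $2000\kappa^3$ and $20\kappa$. Thus Steps 1–4 cost $\tilde O(s+\sqrt{s\kappa})$ per stage, by Lemma 4.1 and Theorem 3.2 with $m=s$. Each execution of Step 5 costs $\tilde O(Q)$. Finally, $J=O(\log(R/\varepsilon))$. ∎

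## 6 Lower bounds

All instances in this section have $f(x)=\frac12\|x\|^2$, $x^0=0$ and $\|x^*\|=1$. Methods may query any point of $\mathbb R^n$. No span condition or bound on the queries is imposed.

**Theorem 6.1.** There is an absolute constant $c>0$ with the following property. Let $1\le s\le m$ and $\kappa\ge2300$, and let $n$ exceed a fixed polynomial in $m$ and $\kappa$. For every randomized method making at most $cQ$ calls, there is an instance such that:

1. Assumptions 1 and 2 hold with $\gamma=2$, $\mu=1$ and $L=\kappa$.
2. At most $s$ constraints are active at $x^*$. Their gradients are linearly independent, and their multipliers are positive with sum 1. Every other constraint has $g_i(x^*)\le-2$.
3. With probability at least $2/3$, the output $\hat x$ satisfies
$$\|\hat x-x^*\|>\tfrac12\qquad\text{and}\qquad\max\{f(\hat x)-f^*,\mathcal G(\hat x)\}>\tfrac1{16}. \tag{6.1}$$

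Together with Corollary 4.3, this establishes (1.2) up to logarithmic factors. It also restricts working-set methods. If $m\ge s\kappa$, a method that always finishes in $\tilde O(\sqrt\kappa)$ iterations at constant accuracy needs $\tilde\Omega(s\sqrt\kappa)$ calls per iteration on some instance, although only $s$ constraints are active.

**Theorem 6.2.** Let $n$ be sufficiently large. In each setting below, every method within the stated budget suffers (6.1), with probability at least $2/3$, on some instance with exactly one active constraint and multiplier 1.

- **(a)** Each $g_i$ is a maximum of at most $k\ge2$ unknown convex 3-smooth functions, and a gradient request returns the gradient of a maximizing piece. The method is randomized and makes at most $mk/12$ calls.
- **(b)** There are $m\ge2$ convex 3-smooth constraints, but a call reports only $\mathcal G(x)$ and the gradient of a maximizing constraint. The method is randomized and makes at most $m/12$ calls.
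- **(c)** There are $m\ge2$ affine constraints. The method is deterministic and makes at most $m-1$ calls to the oracle of Definition 1.

### 6.1 Detailed proofs

Function values reveal exact inner products with hidden vectors. The first lemma shows that this information does not help a method align its queries with those vectors.

**Lemma 6.3.** Let $U\in\mathbb R^{n\times d}$ be uniformly distributed among matrices with orthonormal columns. For $t=1,\dots,N$, a procedure chooses $x_t$, observes $U^\top x_t$, chooses $c_t\in\mathbb R^d$, and observes $Uc_t$. Let $0<\nu\le1$ and $n\ge2N+80Nd/\nu^2$. With probability at least $19/20$,
$$\operatorname{dist}\big(U^\top x_t,\operatorname{span}\{c_1,\dots,c_{t-1}\}\big)\le\nu\|x_t\|\qquad(t\le N). \tag{6.2}$$

*Proof.* Fix the procedure's random bits. Let $V_t=\operatorname{span}\{x_\tau,Uc_\tau:\tau<t\}$. Let $e_t$ be the normalized component of $x_t$ orthogonal to $V_t$, with $e_t=0$ if that component vanishes.

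If an orthogonal map $O$ fixes $V_t$ pointwise, then replacing $U$ by $OU$ preserves all observations before step $t$. The conditional law of $U$ given those observations is therefore invariant under such maps. Hence $\mathbb E\|U^\top e_t\|^2\le d/(n-2N)$. By Markov's inequality, $\sum_t\|U^\top e_t\|^2\le\nu^2/4$ with probability at least $19/20$.

The nonzero $e_t$ are orthonormal. By induction, $x_t=Uc+e$ with $c\in\operatorname{span}\{c_\tau:\tau<t\}$ and $e\in\operatorname{span}\{e_\tau:\tau\le t\}$. On the event above, $\|U^\top e\|\le\frac\nu2\|e\|$. Also, $\|x_t\|\ge\|(I-UU^\top)e\|\ge\frac12\|e\|$. Thus $\|U^\top x_t-c\|\le\nu\|x_t\|$. ∎

**The decoy constraints.** Fix positive integers $b,r,T$, with $r=1$ or $T=1$. There will be $b$ groups of $r$ constraints. Take $d=1+b(T+r)$, and label the columns of $U$ as $u_0$, $u_{j,t}$ and $v_{j,l}$, where $j\in[b]$, $t\in[T]$ and $l\in[r]$. Put
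$$G=20\sqrt{bT},\qquad\nu=\frac1{50GT},\qquad x^\circ=\frac45u_0+\frac3{5\sqrt{bT}}\sum_{j,t}u_{j,t}.$$
Then $\|x^\circ\|=1$ and $G\langle u_{j,t},x^\circ\rangle=12$. We use two families of functions.

*Family I ($r=1$).* Define
$$a_{j,0}(x)=3\sqrt{1+\|x\|^2}-7,\qquad a_{j,t}(x)=10-\frac tT-G\langle u_{j,t},x\rangle\quad(t\in[T]),$$
$$\psi_j(x)=\max_\pi\Big\{\sum_{t=0}^T\pi_ta_{j,t}(x)-\frac{\|\pi\|^2}{4T}\Big\},$$
where $\pi$ ranges over probability vectors. We have $\max_ta_{j,t}-\frac14\le\psi_j\le\max_ta_{j,t}$. By its optimality conditions, the maximizer $\pi$ vanishes on every piece lying more than $1/(2T)$ below the largest piece. It is a $2T$-Lipschitz function of the vector of piece values, and the Jacobian of that vector has squared norm at most $G^2+9$. Hence $\psi_j$ is convex and $(2T(G^2+9)+3)$-smooth.

*Family II ($T=1$).* Define the convex 2-smooth functions
$$\psi_j(x)=2+2\sqrt{1+\|x\|^2}-G\langle u_{j,1},x\rangle.$$

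In both families, $\psi_j$ is $(G+2)$-Lipschitz and $\psi_j(x^\circ)\le-2$. The decoy constraints are
$$g_{j,l}(x)=\psi_j(x)+2G^2\Big\langle rv_{j,l}-\sum_{l'=1}^rv_{j,l'},\ x\Big\rangle. \tag{6.3}$$
The linear terms vanish at $x^\circ$ and sum to zero over each group. They are identically zero when $r=1$.

The values in (6.3) are known functions of $U^\top x$ and $\|x\|$. Each gradient has the form $Uc+\theta x$, where $c$ and $\theta$ are also known functions of these quantities. A method run on the decoys is therefore a procedure as in Lemma 6.3. Call a group *closed* while it has received fewer than $rT$ gradient requests.

**Lemma 6.4.** On the event (6.2), every query $x$ in a run on the decoys satisfies $|\langle u_0,x\rangle|\le\nu\|x\|$. Moreover,
$$\psi_j(x)\ge\|x\|+2$$
for every group $j$ that is closed when $x$ is submitted.

*Proof.* No coefficient vector $c$ has a $u_0$ component, which proves the first claim.

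*Family I.* Let $t_j$ be the number of earlier requests to group $j$. We show by induction that the earlier vectors $c$ involve only coordinates $(j,t)$ with $t\le t_j$. Given this, (6.2) implies
$$G|\langle u_{j,t},x\rangle|\le\frac{\|x\|}{50T}\qquad(t>t_j).$$
Consider an index $t\ge t_j+2$. If $\|x\|\le10$, then $a_{j,t_j+1}(x)-a_{j,t}(x)\ge3/(5T)$. If $\|x\|\ge10$, then $a_{j,0}(x)-a_{j,t}(x)\ge12$. In either case $\pi_t=0$. A new request thus involves no coordinate beyond $(j,t_j+1)$, which completes the induction.

Now let $j$ be closed, so that $t_j<T$. For $\|x\|\le5$ we have $a_{j,t_j+1}(x)\ge8.9\ge\|x\|+3$. For $\|x\|\ge5$ we have $a_{j,0}(x)\ge\|x\|+3$. Smoothing loses at most $1/4$.

*Family II.* A request for $g_{j,l}$ has
$$Uc=-Gu_{j,1}+2G^2\Big(rv_{j,l}-\sum_{l'}v_{j,l'}\Big).$$
If $j$ is closed, some index $l_0$ in its group has not been requested. The vector $z=u_{j,1}-v_{j,l_0}/(2G)$ lies in the range of $U$, has norm at most 2, and is orthogonal to every earlier $Uc$. By (6.2),
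$$G|\langle u_{j,1},x\rangle|\le G|\langle z,x\rangle|+\tfrac12\|x\|\le\big(2G\nu+\tfrac12\big)\|x\|\le\|x\|.$$
The definition of $\psi_j$ now gives the claim. ∎

*Proof of Theorem 6.1.* **Planting the solution.** Let $\chi(x)=1-\langle x^\circ,x\rangle$, and define
$$H(t)=\begin{cases}0,&t\le-1,\\(t+1)^2/4,&|t|\le1,\\t,&t\ge1.\end{cases}$$
Draw $j^*$ uniformly from $[b]$, independently of $U$. In (6.3), replace $\psi_{j^*}$ by
$$\tilde\psi=\chi+H(\psi_{j^*}-\chi).$$
If $br<m$, add constant constraints equal to $-2$.

The function $H$ is convex, with $0\le H'\le1$, and $H'$ is $\frac12$-Lipschitz. All constraints are therefore convex, with smoothness constant at most
$$2T(G^2+9)+3+\tfrac12(G+3)^2\le1100\,bT^2.$$
For $\gamma=2$, any $L\ge2300\,bT^2$ is admissible.

Near $x^\circ$ we have $\tilde\psi=\chi$. Hence the $r$ constraints of group $j^*$ vanish at $x^\circ$, and all others are at most $-2$ there. The active gradients $-x^\circ+2G^2(rv_{j^*,l}-\sum_{l'}v_{j^*,l'})$ are linearly independent and average to $-x^\circ$. So $x^*=x^\circ$, with multipliers $1/r$. Since the constraints of this group average to $\tilde\psi\ge\chi$,
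$$f(x)-f^*+\max_lg_{j^*,l}(x)\ge\tfrac12\|x-x^\circ\|^2. \tag{6.4}$$
This proves Assumption 2 whenever $r\le s$.

**Hiding the planted group.** Suppose that the method makes at most $brT/4$ calls. Run it on the decoys, and treat its output as one more query. This run is independent of $j^*$, and at least $3b/4$ groups remain closed throughout. With probability at least $\frac{19}{20}\cdot\frac34>\frac23$, the event (6.2) holds and $j^*$ remains closed.

In that case, Lemma 6.4 gives $\psi_{j^*}\ge\chi+1$ at every query. At such points $\tilde\psi$ and $\psi_{j^*}$ have the same value and gradient. The run on the planted instance is therefore identical, and its output satisfies $|\langle u_0,\hat x\rangle|\le\nu\|\hat x\|$.

If $\|\hat x-x^\circ\|\le1/2$, then $\langle u_0,\hat x\rangle\ge3/10$ and $\|\hat x\|\le3/2$, which contradicts this bound. Together with (6.4), this proves (6.1). Averaging over $(U,j^*)$ gives a fixed instance.

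**Choice of parameters.** Put $\kappa'=\kappa/2300\ge1$.

- If $m\le\kappa'$, use Family I with $b=m$ and $T=\lfloor\sqrt{\kappa'/m}\rfloor$. Then $brT\ge\frac12\sqrt{m\kappa'}$.
- If $m>\kappa'$, use Family II with $b=\lfloor\kappa'\rfloor$ and $r=\min\{s,\lfloor m/b\rfloor\}$. Then $brT\ge\frac12\min\{s\kappa',m\}$.

In both cases $br\le m$, $r\le s$, $2300\,bT^2\le\kappa$, and $brT=\Omega(Q)$. The dimension required by Lemma 6.3 is polynomial in $m$ and $\kappa$. ∎

*Proof of Theorem 6.2.* **(a)** Take $b=m$ and $r=1$, and plant $\tilde\psi=\max\{\psi_{j^*},\chi\}$. For $k=2$, use Family II. For $k\ge3$, use Family I with $T=k-2$ and the unsmoothed functions $\psi_j=\max_ta_{j,t}$. The oracle returns the gradient of the first maximizing piece.

The proof of Lemma 6.4 is unchanged, with $\pi$ now a vertex of the simplex. Every constraint has at most $k$ convex 3-smooth pieces. The preceding argument applies to $mT/4\ge mk/12$ calls.

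**(b)** Apply (a) with one constraint and $k=m$, and regard the $m$ pieces as separate constraints. The oracle in (b) is the oracle for their maximum. Only $\chi$ is active at the solution.

**(c)** We construct $g_i(x)=1-\langle a_i,x\rangle$ adaptively. Assume without loss of generality that exactly $m-1$ calls are made, and put $\theta=3/(5\sqrt{m-1})$.

At query $x_t$, choose a unit vector $u_t$ orthogonal to $x_1,\dots,x_t$ and to $u_1,\dots,u_{t-1}$. Report the true value for each row already assigned. For every other row, report $1-\theta\sum_{\tau<t}\langle u_\tau,x_t\rangle$. Then assign the vector
$$\theta\sum_{\tau<t}u_\tau+\frac2\theta u_t$$
to the requested row if it is unassigned, and to any unassigned row otherwise.

At the end, choose a unit vector $u_m$ orthogonal to all queries, to the output, and to $u_1,\dots,u_{m-1}$. Give the remaining row the unit vector $x^\circ=\theta\sum_{\tau<m}u_\tau+\frac45u_m$. All answers are consistent, because $u_\tau\perp x_t$ for $\tau\ge t$.

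The last constraint is active at $x^\circ$, and every other constraint is at most $-1$ there. So $x^*=x^\circ$, with multiplier 1. The output is at distance at least $4/5$ from $x^*$. The inequality $f(x)-f^*+\mathcal G(x)\ge\frac12\|x-x^\circ\|^2$ then gives (6.1). ∎
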